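# Why AuxDPO Recovers RLHF: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) can fail when the policy class cannot express the reward that generates the preferences. Gopalan, Ray Chowdhury and Banerjee proposed a remedy, AuxDPO. Their main guarantee says that, in the local regime of strong KL regularization, its population loss is minimized at the RLHF solution up to a small error. We give a short, self-contained proof. The reward left unexplained by the RLHF solution satisfies an exact null-space equation, and AuxDPO imposes the same equation with the matrix frozen at the base policy. Comparing the two replaces the original quadratic model of RLHF, its remainder estimates and its reward equivalence classes. The proof allows arbitrary preference counts and a singular Fisher matrix, and it gives an error rate.

## 1 Introduction

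Reinforcement learning from human feedback (RLHF) fits a reward to pairwise comparisons and then maximizes it under a KL penalty of strength $\beta$. DPO (Rafailov et al., 2023) merges the two stages by fitting the comparisons with the *implicit reward* $r^\beta_\theta=\beta\log(\pi_\theta/\pi_{\theta_0})$ of a policy $\pi_\theta$.

For a parametric policy class, the true reward $r^*$ is usually not of this form. Gopalan et al. (2025) showed that DPO can then reverse preferences and lower the expected reward. Their algorithm AuxDPO fits $r^\beta_\theta+\delta$ instead. The offset $\delta$ must lie in the null space of $B_{\theta_0}$, the matrix of probability gradients at the base policy. Their main guarantee ("Auxiliary variables bypass misspecification", Section 4.2) is that this recovers the RLHF parameter $\theta^*$ up to error $O(\epsilon)$ once $\beta$ is large.

Their argument passes through a quadratic model of RLHF. Can the two optimization problems be compared directly? Consider the equations

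$$
\underbrace{B_{\theta}\,(r^*-r^\beta_\theta)=0}_{\text{RLHF is stationary}}
\qquad\text{and}\qquad
\underbrace{B_{\theta_0}\,(r^*-r^\beta_\theta)=0}_{\text{AuxDPO can fit } r^* \text{ exactly}} .
$$

Both are exact, and they differ in one subscript. Our contributions build on this observation.

1. We prove the AuxDPO guarantee (Lemma 2 and Theorem 3). The RLHF solution satisfies the first equation, so it nearly satisfies the second, and a small correction makes the second exact. The only tools are Pinsker's inequality and the inverse function theorem.

2. We bound the error. When the Fisher matrix is invertible, it is $O(\beta^{-2})$ in the parameter and $O(\beta^{-1})$ in the implicit reward (Corollary 5).

3. We show that the locality assumed in the original analysis cannot be dropped (Proposition 6). For completeness, we also verify the original example of DPO's failure exactly, for every $\beta$ (Proposition 1). The main proof uses neither result.

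**Related work.** AuxDPO, its guarantee, the KL-projection view of DPO and the three-response example are due to Gopalan et al. (2025). Theirs is the only earlier proof of the guarantee that we know. They expand the implicit reward, the expected reward and the KL penalty, and bound the three remainders using derivatives up to third order. They solve the resulting quadratic problem by a natural gradient step (Kakade, 2001), group rewards by the step they produce, and finish with a dimension count for the linearized rewards. We keep their observation that the excess loss is a sum of KL divergences, and replace the other steps.

The gradient formula we use is a standard case of the policy gradient theorem (Sutton et al., 1999). Feng et al. (2025) and Shi et al. (2025) use it to compare RLHF with online DPO. Residuals orthogonal to the policy's scores also underlie compatible function approximation (Sutton et al., 1999; Kakade, 2001). Adding a projection to make a Jacobian invertible is a textbook device from the proof of the submersion theorem. Our contribution is to apply these ideas to AuxDPO.

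More recently, Yang et al. (2026) studied conditions under which DPO and RLHF agree, and Xu et al. (2026) obtained an equivalence by adding Bellman constraints to DPO. These results concern objectives other than AuxDPO's.

## 2 Preliminaries

Let $\mathcal S$ and $\mathcal A$ be finite sets of prompts and responses. Rewards are vectors in $\mathbb R^m$, where $m=|\mathcal S||\mathcal A|$. Prompts have distribution $\rho$, and we discard those of probability zero. The probabilities $\pi_\theta(a|s)$ are positive and smooth in $\theta\in\mathbb R^d$; two continuous derivatives suffice. The base policy is $\pi_{\theta_0}$. Put

$$
\mu_\theta(s,a)=\rho(s)\pi_\theta(a|s),\qquad
\ell_\theta(s,a)=\log\frac{\pi_\theta(a|s)}{\pi_{\theta_0}(a|s)},\qquad
r^\beta_\theta=\beta\ell_\theta .
$$

Let $B_\theta$ be the $d\times m$ matrix with columns $\nabla\mu_\theta(s,a)$, and write $B=B_{\theta_0}$. This is the matrix $A_{\rho,\theta_0}$ of Gopalan et al. With $D=\operatorname{diag}(\mu_{\theta_0})$, the Jacobian of $\ell_\theta$ at $\theta_0$ is $D^{-1}B^\top$, and the Fisher matrix is $F=BD^{-1}B^\top$.

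**RLHF.** Given the true reward $r^*$, the RLHF solution $\theta^*=\theta^*(\beta)$ maximizes

$$
J(\theta)=\langle\mu_\theta,\,r^*-r^\beta_\theta\rangle
=\langle\mu_\theta,r^*\rangle-\beta D_{\rm KL}(\mu_\theta\|\mu_{\theta_0}). \tag{1}
$$

As in the original paper, we assume that a maximizer exists. We do not need it to be unique.

**DPO and AuxDPO.** Let $p_{s,a,a'}(r)=\sigma(r(s,a)-r(s,a'))$, where $\sigma$ is the logistic function. Each triplet $(s,a,a')$ is compared $n_{s,a,a'}\ge0$ times, with outcomes drawn according to $p_{s,a,a'}(r^*)$. Let $n$ be the total count. Suppressing the subscripts of $p$, the population loss of a reward $r$ is

$$
\Lambda(r)=-\sum_{s,a,a'}n_{s,a,a'}\Big[p(r^*)\log p(r)+\big(1-p(r^*)\big)\log\big(1-p(r)\big)\Big].
$$

DPO minimizes $\Lambda(r^\beta_\theta)$ over $\theta$. AuxDPO solves

$$
\min_{\theta\in\mathbb R^d,\;B\delta=0}\ \mathcal L(\theta,\delta),
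\qquad \mathcal L(\theta,\delta)=\Lambda(r^\beta_\theta+\delta). \tag{2}
$$

**The local regime.** Gopalan et al. assume throughout that $\beta$ is large and that optimization stays near the base policy (their Section 2). Their proofs work in a neighborhood where $\|\theta-\theta_0\|=O(1/\beta)$. We state our bounds in terms of

$$
\eta=\|\theta^*-\theta_0\|,
$$

and by the *local regime* we mean only that $\eta\to0$ as $\beta\to\infty$. Section 4.3 also treats locality imposed as a hard constraint.

Unmarked norms are Euclidean or operator norms. Constants in $O(\cdot)$ depend only on the policy class, $\theta_0$, $\rho$ and $r^*$.

**Two standard facts.**

- *Pinsker's inequality* (Cover and Thomas, 2006). For probability vectors, $D_{\rm KL}(\mu\|\nu)\ge\frac12\|\mu-\nu\|_1^2$.
- *The inverse function theorem* (Rudin, 1976). Suppose a $C^1$ map $\Psi:\mathbb R^d\to\mathbb R^d$ has an invertible Jacobian at $\theta_0$. Then it maps some bounded open neighborhood of $\theta_0$ bijectively onto an open ball centered at $\Psi(\theta_0)$, with a Lipschitz inverse.

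## 3 Misspecification in DPO

Subtracting the losses term by term gives

$$
\Lambda(r)-\Lambda(r^*)=\sum_{s,a,a'}n_{s,a,a'}\,
d_{\rm KL}\big(p_{s,a,a'}(r^*)\,\|\,p_{s,a,a'}(r)\big)\ \ge\ 0, \tag{3}
$$

where $d_{\rm KL}$ is the Bernoulli divergence. This is the observation of Gopalan et al. that DPO is a count-weighted projection of $r^*$ onto the implicit rewards. Their example shows that the projection can point the wrong way.

**Proposition 1 (DPO can reverse preferences and lose reward).** *Take one prompt, $r^*=(1,2,0)$, $\pi_\theta\propto(e^\theta,e^{-\theta},1)$ and $\theta_0=0$. Suppose the counts of the three pairs satisfy $n_{13}>2(n_{12}+n_{23})$. For every $\beta>0$, the DPO policy favors the second-best response $a_1$. Compared with the base policy, it gives more probability to $a_1$, gives less to the best response $a_2$, and has lower expected reward.*

*Proof.* Put $z=\beta\theta$. The pairs $(1,2),(1,3),(3,2)$ have implicit reward differences $2z,z,z$ and true differences $-1,1,-2$. The loss is strictly convex in $z$ and tends to infinity as $|z|\to\infty$. Let $g=\sigma-\frac12$. Concavity on $[0,\infty)$ gives $g(2)\le2g(1)$, so the derivative of the loss at $z=0$ is

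$$
(2n_{12}-n_{13})\,g(1)+n_{23}\,g(2)<0 .
$$

The minimizer therefore has $\theta>0$. Hence $\pi_\theta(a_1)>\pi_\theta(a_3)>\pi_\theta(a_2)$, and in particular $\pi_\theta(a_1)>\frac13>\pi_\theta(a_2)$. The expected reward is $1+\pi_\theta(a_2)-\pi_\theta(a_3)$, which is below the base value $1$. ∎

## 4 Comparing AuxDPO with RLHF Directly

By (3), any feasible pair with $r^\beta_\theta+\delta=r^*$ is a global minimizer of (2). It is therefore enough to find $\theta$ near $\theta^*$ with $B(r^*-r^\beta_\theta)=0$. We first show that $\theta^*$ itself almost qualifies.

### 4.1 Exact Geometry of the RLHF Solution

**Lemma 2 (The RLHF residual is almost feasible).** *Let $e=r^*-r^\beta_{\theta^*}$. For $\beta$ sufficiently large and $\eta\le1$, we have $\|e\|=O(1)$ and $\|Be\|=O(\eta)$.*

*Proof.* Let $t=\|\mu_{\theta^*}-\mu_{\theta_0}\|_1$. Pinsker's inequality and $J(\theta^*)\ge J(\theta_0)$ give

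$$
\tfrac{\beta}{2}\,t^2\le\beta D_{\rm KL}(\mu_{\theta^*}\|\mu_{\theta_0})
\le\langle\mu_{\theta^*}-\mu_{\theta_0},r^*\rangle\le t\,\|r^*\|_\infty .
$$

So $t=O(1/\beta)$. The entries of $\mu_{\theta_0}$ are fixed and positive, so each entry of $r^\beta_{\theta^*}$ equals $\beta\log(1+O(1/\beta))=O(1)$. Thus $\|e\|=O(1)$.

Next, differentiate (1). Since $\sum_{s,a}\mu_\theta\nabla\ell_\theta=\nabla\sum_{s,a}\mu_\theta=0$, we get

$$
\nabla J(\theta)=B_\theta\,(r^*-r^\beta_\theta). \tag{4}
$$

Hence $B_{\theta^*}e=0$. As $\theta\mapsto B_\theta$ is Lipschitz on bounded sets,

$$
\|Be\|=\|(B_{\theta_0}-B_{\theta^*})\,e\|=O(\eta). \qquad\blacksquare
$$

### 4.2 The AuxDPO Guarantee

**Theorem 3 (AuxDPO recovers RLHF).** *There are constants $C,\beta_0,\eta_0>0$ such that the following holds whenever $\beta\ge\beta_0$ and $\eta\le\eta_0$. For any preference counts, problem (2) has a global minimizer $(\hat\theta,\hat\delta)$ with $r^\beta_{\hat\theta}+\hat\delta=r^*$ and*

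$$
\|\hat\theta-\theta^*\|\le\frac{C\eta}{\beta},\qquad
\|r^\beta_{\hat\theta}-r^\beta_{\theta^*}\|\le C\eta,\qquad
\mathcal L(\theta^*,\hat\delta)-\mathcal L(\hat\theta,\hat\delta)\le Cn\eta. \tag{5}
$$

*In particular, in the local regime, for each $\epsilon>0$ all three errors are at most $\epsilon$ once $\beta$ is sufficiently large.*

*Proof.* Let $P$ be the orthogonal projection onto $\ker B^\top=(\operatorname{range}B)^\perp$, and define

$$
\Psi(\theta)=B\ell_\theta+P(\theta-\theta_0).
$$

This map does not depend on $\beta$, and $\Psi(\theta_0)=0$. Its Jacobian at $\theta_0$ is $F+P$. This matrix is invertible, because $v^\top(F+P)v=\|D^{-1/2}B^\top v\|^2+\|Pv\|^2>0$ for $v\ne0$. So $\Psi$ maps a bounded open neighborhood $U$ of $\theta_0$ bijectively onto a ball $V$ around $0$, with a Lipschitz inverse.

For large $\beta$ and small $\eta$, we have $\theta^*\in U$ and can define $\hat\theta\in U$ by

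$$
\Psi(\hat\theta)=Br^*/\beta+P(\theta^*-\theta_0). \tag{6}
$$

Applying $I-P$ gives $B\ell_{\hat\theta}=Br^*/\beta$. Hence $\hat\delta=r^*-r^\beta_{\hat\theta}$ is feasible, and $(\hat\theta,\hat\delta)$ is a global minimizer by (3).

Equation (6) also says that $\Psi(\hat\theta)-\Psi(\theta^*)=Be/\beta$. Lemma 2 and the Lipschitz inverse give the first bound in (5). The second follows because $\ell_\theta$ is Lipschitz on $U$. The third follows from the second, because each cross-entropy term has derivative $p(r)-p(r^*)\in[-1,1]$ in its reward difference. ∎

This completes the proof of the guarantee, whether its error is measured in parameters, rewards or loss. The remaining results are complements.

**Remark 4 (A shortcut for approximate optimality).** The original proof ends by concluding that the optimal fitted reward is $r^\beta_{\theta^*}+\delta^*$ up to $O(\epsilon)$. An offset that fits $r^*$ this well needs only Lemma 2. With $B^\dagger$ the pseudoinverse, take $\delta^*=e-B^\dagger Be$. Then $B\delta^*=0$ and $\|r^*-r^\beta_{\theta^*}-\delta^*\|=\|B^\dagger Be\|=O(\eta)$. The inverse function theorem serves only to place an exact minimizer next to $\theta^*$.

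Call the data *connected* if, for each prompt, the compared pairs form a connected graph on $\mathcal A$.

**Corollary 5 (Other minimizers and rates).** *In the setting of Theorem 3:*

1. *Every global minimizer $(\theta,\delta)$ reproduces the true preference probabilities on all compared pairs. For connected data, it also satisfies $B(r^*-r^\beta_\theta)=0$.*
2. *If $F$ is invertible, then $\eta=O(1/\beta)$. Hence $\|\hat\theta-\theta^*\|=O(\beta^{-2})$ and $\|r^\beta_{\hat\theta}-r^\beta_{\theta^*}\|=O(\beta^{-1})$.*
3. *If the data are connected and $F$ is invertible, every global minimizer with $\theta\in U$ has $\theta=\hat\theta$.*

The proof is in Appendix A, along with examples showing that uniqueness can fail without either condition in part 3.

Note that (6) does not involve the counts. In the example of Proposition 1, $B=\frac13(1,-1,0)$ and (6) gives $\hat\theta=-1/(2\beta)$, which orders the responses correctly.

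### 4.3 The Role of Locality

Locality can also be enforced by confining RLHF to a small neighborhood of $\theta_0$, and the same proof covers that case. Some form of locality is necessary: a large $\beta$ keeps the RLHF *policy* near the base policy, but its *parameter* may be far away.

**Proposition 6 (Locality can be enforced but not dropped).**

1. *For each small $\epsilon>0$ there is a compact neighborhood $\mathcal E$ of $\theta_0$, of diameter $O(\epsilon)$, with the following property. For all sufficiently large $\beta$ and every maximizer $\theta^*$ of $J$ over $\mathcal E$, problem (2) has a global minimizer with $\hat\theta\in\mathcal E$ that satisfies (5). Here $\eta=O(\epsilon)$.*
2. *There is an instance with $d=1$, $F>0$, connected data and bounded derivatives of $\log\pi_\theta$ of each order, in which the following holds for large $\beta$. The maximizer $\theta^*$ of $J$ over $\mathbb R$ is unique and tends to infinity, while every AuxDPO minimizer has $\theta=\theta_0$. The excess loss at $(\theta^*,\delta)$ is bounded away from zero, uniformly in $\beta$ and feasible $\delta$.*

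Like the original guarantee, all these results concern the population loss with an exact null-space constraint. They do not address the penalized finite-sample implementation.

## References

T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

Y. Feng, A. Kwiatkowski, K. Zheng, J. Kempe and Y. Duan. PILAF: Optimal human preference sampling for reward modeling. arXiv:2502.04270, 2025.

A. Gopalan, S. Ray Chowdhury and D. Banerjee. Why DPO is a misspecified estimator and how to fix it. arXiv:2510.20413, 2025. Published at ICLR 2026.

S. M. Kakade. A natural policy gradient. *Advances in Neural Information Processing Systems* 14, 2001.

R. Rafailov, A. Sharma, E. Mitchell, S. Ermon, C. D. Manning and C. Finn. Direct preference optimization: Your language model is secretly a reward model. arXiv:2305.18290, 2023.

W. Rudin. *Principles of Mathematical Analysis*, 3rd edition. McGraw-Hill, 1976.

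R. Shi, M. Song, R. Zhou, Z. Zhang, M. Fazel and S. S. Du. Understanding the performance gap in preference learning: A dichotomy of RLHF and DPO. arXiv:2505.19770, 2025.

R. S. Sutton, D. McAllester, S. Singh and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *Advances in Neural Information Processing Systems* 12, 1999.

T. Xu, B. Yang, C. Wang, R. Wang, Z. Yao, Y.-C. Li, P. Wang and Y. Yu. Value-Flow DPO: Single-stage preference optimization provably equivalent to RLHF. arXiv:2612.34066, 2026.

Z. Yang, Y. Zhang, W. Xue, D. Fang, B. Han and Y. Guo. Conditional equivalence of DPO and RLHF: Implicit assumption, failure modes, and provable alignment. arXiv:2605.20834, 2026.

## Appendix A: Deferred Proofs

### Proof of Corollary 5

*Part 1.* By Theorem 3, the minimum of (2) is $\Lambda(r^*)$. At any minimizer, every divergence in (3) with a positive count therefore vanishes. For connected data, it follows that $r^\beta_\theta+\delta-r^*$ depends only on the prompt. The matrix $B$ annihilates such vectors, since $\sum_a\nabla\mu_\theta(s,a)=0$. It also annihilates $\delta$, so $B(r^*-r^\beta_\theta)=0$.

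*Part 2.* If $F$ is invertible, then $P=0$. By Lemma 2, $\Psi(\theta^*)=B(r^*-e)/\beta=O(1/\beta)$. The Lipschitz inverse gives $\eta=O(1/\beta)$, and we substitute this in (5).

*Part 3.* Part 1 and $P=0$ give $\Psi(\theta)=Br^*/\beta=\Psi(\hat\theta)$, and $\Psi$ is injective on $U$. ∎

### Proof of Proposition 6

*Part 1.* Take $2\epsilon$ smaller than the radius of $V$, and set

$$
\mathcal E=\{\theta\in U:\ \|B\ell_\theta\|\le\epsilon,\ \ \|P(\theta-\theta_0)\|\le\epsilon\}.
$$

This is the image under $\Psi^{-1}$ of a product of two closed balls. So it is a compact neighborhood of $\theta_0$ of diameter $O(\epsilon)$.

Let $\theta^*$ maximize $J$ over $\mathcal E$. The bound $\|e\|=O(1)$ used only $J(\theta^*)\ge J(\theta_0)$, so it still holds. In particular, $\|B\ell_{\theta^*}\|=O(1/\beta)<\epsilon$ for large $\beta$. Small moves from $\theta^*$ along $\operatorname{range}B$ therefore stay in $\mathcal E$, and (4) gives $(I-P)B_{\theta^*}e=0$. Hence

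$$
\|Be\|=\|(I-P)(B-B_{\theta^*})e\|=O(\eta).
$$

For small $\epsilon$, the proof of Theorem 3 now applies unchanged. By (6), $\hat\theta\in\mathcal E$ once $\|Br^*\|/\beta\le\epsilon$.

*Part 2.* Take two equally likely prompts and two responses, compared at least once at each prompt. Let $r^*(s_2,a_1)=1$, and let all other rewards be zero. Set $\theta_0=0$ and

$$
\pi_\theta(a_1|s_1)=\tfrac12+x,\qquad \pi_\theta(a_1|s_2)=\tfrac12+y,\qquad
x=\frac{\theta}{2(1+\theta^2)},\qquad y=h(\theta)\,x .
$$

Here $h:\mathbb R\to[0,1]$ is smooth, vanishes for $|\theta|\le1$, and equals $1$ for $|\theta|\ge2$. All probabilities lie in $[\frac14,\frac34]$, and each derivative of $\log\pi_\theta$ is bounded. Also $B=\frac14(1,-1,0,0)$ and $F=\frac12$.

With $k(u)=d_{\rm KL}(\frac12+u\,\|\,\frac12)$, the RLHF gain is

$$
J(\theta)-J(0)=\tfrac12y-\tfrac\beta2\big(k(x)+k(y)\big).
$$

There are three ranges to consider.

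- For $|\theta|\le1$, we have $y=0$, so the gain is at most zero.
- For $1\le|\theta|\le2$, we have $|x|\ge\frac15$, so the gain is negative for large $\beta$.
- For $|\theta|>2$, we have $y=x$, and $\theta\mapsto x$ is a bijection onto $(-\frac15,\frac15)\setminus\{0\}$. The gain is the strictly concave function $x/2-\beta k(x)$. For large $\beta$ it has a positive maximum, attained where
$$
k'(x)=\log\frac{1/2+x}{1/2-x}=\frac1{2\beta}.
$$

Thus $\theta^*$ is unique for large $\beta$. Its value of $x$ decreases to $0$, so $\theta^*\to\infty$.

Feasibility means $\delta(s_1,a_1)=\delta(s_1,a_2)$. The pair $(\theta,\delta)=(0,r^*)$ is feasible and attains $\Lambda(r^*)$. For any feasible pair, the fitted reward difference at $s_1$ is $\beta k'(x)$, while the true difference is $0$. By (3), every minimizer has $x=0$, and hence $\theta=0$. At $\theta^*$ the fitted difference is $\frac12$, so the excess loss is at least $d_{\rm KL}(\frac12\,\|\,\sigma(\frac12))>0$. ∎

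### Examples of non-uniqueness

*Disconnected data.* In the example of Proposition 1, compare only $a_1$ with $a_3$. The constraint $B\delta=0$ leaves $\delta(a_3)$ free, so every $\theta$ belongs to a global minimizer, although $F>0$.

*Singular Fisher matrix.* In the two-prompt example, take instead $d=2$, $x=\frac14\tanh\theta_1$ and $y=\frac14\tanh(\theta_2^3)$. For large $\beta$, the unique RLHF solution has $x=0$ and $k'(y)=1/\beta$, so it tends to $\theta_0=0$. The constraint leaves $\delta(s_2,\cdot)$ free, so every point $(0,\theta_2)$ belongs to a global minimizer, although the data are connected.
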